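\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[indent]{parskip}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\STAB}{STAB}
\newcommand{\F}{\mathbb{F}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{A short proof that the exact subgraph hierarchy stagnates for Paley graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact subgraph hierarchy strengthens the Lov\'asz theta function, level by level, as an upper bound on the stability number. Gaar and Pucher proved that for the Paley graph on $q$ vertices, every level up to $(\sqrt q+3)/2$ still equals the theta function.

We give a short and self-contained proof of this theorem. Its only input about Paley graphs is the identity $C^2=qI$ for Paley's conference matrix, which provides both a solution of the semidefinite program and the certificate of its optimality.

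We also prove their theorems on the next level and on the vertex-transitive hierarchy without case distinctions. As a by-product, we characterize for $q\ge 25$ when the next level improves the bound.
\end{abstract}

\section{Introduction}

The subject of this paper is the stable set problem. A set of vertices of a graph $G$ is stable if it contains no edge, and the task is to find the largest size $\alpha(G)$ of such a set. Since this is NP-hard, one looks for upper bounds that are easier to compute. A classical one is the theta function $\vartheta(G)$ of Lov\'asz~\cite{Lov}, the optimal value of a semidefinite program (SDP).

Adams, Anjos, Rendl and Wiegele~\cite{AARW} tightened this SDP by demanding that its solution be a convex combination of integer solutions on every subgraph of order $k$. The resulting bounds $z_k(G)$ form the exact subgraph hierarchy (ESH), which descends from $\vartheta(G)$ to $\alpha(G)$; see also Gaar~\cite{Gaar}.

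In~\cite{GP}, Gaar and Pucher showed that the descent starts late for the Paley graph $P_q$. Their main result~\cite[Theorem~14]{GP} is that
\begin{align*}
z_k(P_q)=\vartheta(P_q)\qquad\text{for all }k\le \ell(q)=\left\lfloor\frac{\sqrt q+3}{2}\right\rfloor .
\end{align*}
They extended this to level $\ell(q)+1$ when $q\ge25$ and $\alpha(P_q)<\ell(q)$~\cite[Theorem~16]{GP}. They also introduced a variant of the ESH for vertex-transitive graphs and showed that it is never weaker than the ESH~\cite[Theorem~19]{GP}.

Their proof of the main result is the only one we are aware of. It obtains $\vartheta(P_q)$ from self-complementarity and from Lov\'asz's theorem that $\vartheta(G)\vartheta(\overline G)=n$ for vertex-transitive graphs of order $n$. It then uses the spectrum of strongly regular graphs to solve a second SDP for $\vartheta$, and carries the solution back by a theorem of Gruber and Rendl~\cite{GR}. Finally it checks the subgraph constraints, by a convex combination for $q\ge9$ and by their inequality description for $q=5$.

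\textbf{Contribution and outline }
Our starting point is that the semidefinite constraint of the ESH for $P_q$ concerns a bordered matrix of order $q+1$, and that Paley's conference matrix $C$ has the same shape. Adding a matrix of rank one to $\sqrt q\,I+C$ and scaling gives a feasible solution, while $\sqrt q\,I-C$ shows that it is optimal. One identity and its trace then verify the subgraph constraints for all $q$ at once. Thus we need neither Lov\'asz's product theorem, nor a second SDP and the transfer between the two, nor any symmetry of $P_q$, nor a separate argument for $q=5$. No result beyond elementary linear algebra is quoted without proof.

Several ingredients are not new. The optimal solution, the plan of checking the constraints on it, and its decomposition into stable pairs and singletons come from~\cite{GP}. The same decomposition shows that non-negative diagonally dominant matrices are completely positive, see Kaykobad~\cite{Kay}. Its version with larger sets is a standard way of bounding least eigenvalues, see Cioab\u{a}, Elzinga and Gregory~\cite{CEG}. Closest to our use of $C$ is the bound on cliques of Paley graphs that Bandeira, Fickus, Mixon and Wong~\cite{BFMW} derived from the Paley equiangular tight frame. Explicit primal and dual solutions of the unbordered SDP for strongly regular graphs appear in Roberson~\cite{Rob}.

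Section~\ref{sec:background} contains the definitions and Paley's identity. The main theorem is proved in Sections~\ref{sec:optimal} and~\ref{sec:main}. The remaining parts are not needed for it: Section~\ref{sec:next} treats level $\ell(q)+1$, including a new converse, Section~\ref{sec:vt} treats the vertex-transitive variant, and Section~\ref{sec:conclusion} lists what remains open.

\textbf{Notation and terminology }
Let $G=(V,E)$ be a graph. A non-edge is a pair of distinct non-adjacent vertices, $N(v)$ is the set of neighbors of $v$, and $G[U]$ is the subgraph induced by $U\subseteq V$. For a matrix $X$ indexed by $V$, we write $X_U$ for its principal submatrix on $U$. For a set $T$ of vertices, $M_T$ is the matrix with entry $1$ on $T\times T$ and $0$ elsewhere; its index set will be clear from the context. The identity matrix is $I$. We write $\langle A,B\rangle=\tr(AB)$ for symmetric matrices, and recall that $\langle A,B\rangle\ge0$ if $A,B\succeq0$.

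\section{Theoretical background}\label{sec:background}

We begin with the three objects that appear in the main theorem.

\subsection{Paley graphs}

Throughout, $q\equiv1\pmod 4$ is a prime power and $s=\sqrt q$, so $s>2$. Let $\chi$ be the quadratic character of $\F_q$, with $\chi(0)=0$. It satisfies $\chi(-1)=1$ and $\sum_y\chi(y)=0$. In the Paley graph $P_q$, two elements $u,v\in\F_q$ are adjacent if $\chi(u-v)=1$.

The conference matrix $C$ is indexed by $\{\infty\}\cup\F_q$ and has the entries
\begin{align*}
C_{\infty\infty}=0,\qquad C_{\infty u}=C_{u\infty}=1,\qquad C_{uv}=-\chi(u-v)\qquad(u,v\in\F_q).
\end{align*}
So $C$ is symmetric, with $0$ on the diagonal, $-1$ on the edges of $P_q$, and $1$ everywhere else. The following identity is due to Paley~\cite{Paley}; we include the usual proof.

\begin{lem}\label{lem:paley}
We have $C^2=qI$. In particular, $sI+C\succeq0$ and $sI-C\succeq0$.
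\end{lem}

\begin{proof}
Every row of $C$ has squared length $q$. The rows $\infty$ and $u\in\F_q$ have inner product $-\sum_y\chi(u-y)=0$. Distinct rows $u,v\in\F_q$ have inner product
\begin{align*}
1+\sum_{y\ne v}\chi\Bigl(\frac{u-y}{v-y}\Bigr)=1-\chi(1)=0,
\end{align*}
because the quotient takes each value other than $1$ exactly once. Hence $C^2=qI$, and every eigenvalue of $C$ is $s$ or $-s$.
\end{proof}

\subsection{Lov\'asz theta function}

For a symmetric matrix $X$ indexed by $V$, let
\begin{align*}
\widehat X=\begin{pmatrix}1&x^T\\ x&X\end{pmatrix},\qquad\text{where }x=\diag(X).
\end{align*}
The ESH is built on the following form of the theta function~\cite{LS}, which we take as the definition:
\begin{align}\label{eq:theta}
\vartheta(G)=\max\bigl\{\tr(X)\colon \widehat X\succeq0,\ X_{uv}=0\ \ \forall\{u,v\}\in E\bigr\}.
\end{align}
If $X$ is feasible and $t=\tr(X)$, then evaluating the quadratic form of $\widehat X$ at $(-t,1,\dots,1)^T$ gives
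\begin{align}\label{eq:sum}
\sum_{u\ne v}X_{uv}\ge t^2-t,
\end{align}
where the sum runs over ordered pairs.

\subsection{Exact subgraph hierarchy}

Let $\STAB^2(G)=\conv\{M_T\colon T\text{ is stable in }G\}$, and note that this polytope contains $M_\emptyset=0$. The exact subgraph constraint (ESC) for $U\subseteq V$ is
\begin{align*}
X_U\in\STAB^2(G[U]).
\end{align*}
For an integer $k\ge0$, the bound $z_k(G)$ is the optimal value of~\eqref{eq:theta} with the ESCs for all $U$ with $|U|\le k$ added. The ESC for a set implies the ESCs for its subsets, so this agrees with the definition in~\cite{GP}, which uses the sets of size $\min\{k,|V|\}$. Clearly, $z_k(G)=\vartheta(G)$ as soon as one optimal solution of~\eqref{eq:theta} satisfies all these ESCs.

\section{The exact subgraph hierarchy for Paley graphs}

We first solve~\eqref{eq:theta} for $P_q$ and then test the solution against the ESCs.

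\subsection{An optimal solution from the conference matrix}\label{sec:optimal}

Each of the two signs in Lemma~\ref{lem:paley} proves one half of the next statement.

\begin{lem}\label{lem:optimal}
We have $\vartheta(P_q)=s$. The maximum in~\eqref{eq:theta} is attained by the matrix $X^*$ with $\frac1s$ on the diagonal, $0$ on the edges and $\frac{2}{s(s+1)}$ on the non-edges.
\end{lem}

\begin{proof}
Let $w=(s,1,\dots,1)^T$. The matrix $sI+C+ww^T$ has the entry $s(s+1)$ in the corner, $s+1$ on the rest of the border and of the diagonal, $0$ on the edges and $2$ on the non-edges. That is,
\begin{align*}
s(s+1)\,\widehat{X^*}=(sI+C)+ww^T\succeq0 .
\end{align*}
So $X^*$ is feasible, and its trace is $q/s=s$.

Now let $X$ be any feasible matrix, with trace $t$. As $X$ vanishes wherever $C$ is $-1$, inequality~\eqref{eq:sum} and $sI-C\succeq0$ give
\begin{align*}
t(t+1)\le 2t+\sum_{u\ne v}X_{uv}=\langle C,\widehat X\rangle\le s\tr(\widehat X)=s(t+1).
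\end{align*}
Hence $t\le s$.
\end{proof}

\subsection{No improvement up to level \texorpdfstring{$\ell(q)$}{l(q)}}\label{sec:main}

A \emph{non-edge partition} of a graph is a family $\mathcal F$ of stable sets of size at least two such that every non-edge lies in exactly one member. The family of all non-edges is an example. We write $d_v$ for the number of members that contain the vertex $v$.

\begin{lem}\label{lem:esc}
Let $U\subseteq\F_q$ with $|U|\le s$. If $P_q[U]$ has a non-edge partition $\mathcal F$ with $d_v\le\frac{s+1}{2}$ for all $v\in U$, then $X^*$ satisfies the ESC for $U$.
\end{lem}

\begin{proof}
Comparing entries shows that
\begin{align*}
X^*_U=\frac{2}{s(s+1)}\Biggl(\,\sum_{T\in\mathcal F}M_T+\sum_{v\in U}\Bigl(\frac{s+1}{2}-d_v\Bigr)M_{\{v\}}\Biggr).
\end{align*}
This is a non-negative combination of matrices $M_T$ with $T$ stable. Each of them has trace at least $1$, so the coefficients add up to at most $\tr(X^*_U)=|U|/s\le1$. Giving the remaining weight to $M_\emptyset=0$ makes the combination convex.
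\end{proof}

The main theorem follows.

\begin{thm}[{\cite[Theorem~14]{GP}}]\label{thm:main}
For every Paley graph $P_q$ and every integer $k$ with $0\le k\le\frac{\sqrt q+3}{2}$, we have $z_k(P_q)=\vartheta(P_q)=\sqrt q$.
\end{thm}

\begin{proof}
Let $|U|\le k$. Since $k$ is an integer, $k\le\max\{2,2k-3\}\le s$. The non-edges of $P_q[U]$ form a non-edge partition with $d_v\le k-1\le\frac{s+1}{2}$. By Lemma~\ref{lem:esc}, the optimal solution $X^*$ satisfies the ESC for $U$.
\end{proof}

\subsection{The next level}\label{sec:next}

Write $\ell=\ell(q)$, so that $\ell-1\le\frac{s+1}{2}<\ell$. Let $K_\ell+K_1$ be the graph that consists of a clique on $\ell$ vertices and one isolated vertex. A better choice of the partition shows that this graph is the only obstacle at level $\ell+1$. The last assertion below is~\cite[Theorem~16]{GP}.

\begin{thm}\label{thm:next}
Let $q\ge25$. If $P_q$ has no induced $K_\ell+K_1$, then $z_{\ell+1}(P_q)=\vartheta(P_q)$. In particular, this equality holds if $\alpha(P_q)<\ell$.
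\end{thm}

\begin{proof}
Let $|U|\le\ell+1$, so $|U|\le\frac{s+5}{2}\le s$. Take a non-edge partition of $P_q[U]$ with as few members as possible. By Lemma~\ref{lem:esc}, it suffices to show that $d_v\le\ell-1$ for all $v\in U$.

Suppose that $d_v\ge\ell$. Any two members containing $v$ meet only in $v$. Hence $|U|=\ell+1$, and these members are exactly the pairs $\{u,v\}$ with $u\in U\setminus\{v\}$. So $v$ has no neighbor in $U$, and by assumption $U\setminus\{v\}$ contains a non-edge. The member $T$ covering this non-edge avoids $v$. Replacing $T$ and the pairs $\{u,v\}$ with $u\in T$ by the single stable set $T\cup\{v\}$ gives a non-edge partition with fewer members, a contradiction.

Finally, multiplication by a non-square turns cliques into stable sets. So if $\alpha(P_q)<\ell$, then $P_q$ has no clique on $\ell$ vertices at all.
\end{proof}

The condition in Theorem~\ref{thm:next} is also necessary. We show this with two standard tools, namely multiplying a clique inequality by a variable~\cite{LS} and averaging over automorphisms~\cite{Lov}.

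\begin{prop}\label{prop:converse}
If $P_q$ has an induced $K_\ell+K_1$, then
\begin{align*}
z_{\ell+1}(P_q)\le1+\frac{q-1}{2\ell}<\vartheta(P_q).
\end{align*}
\end{prop}

\begin{proof}
Let $K$ be the clique and $v$ the isolated vertex. Let $X$ be optimal at level $\ell+1$, with trace $t\ge1$. Every map $g(y)=ay+b$ with $a$ a nonzero square and $b\in\F_q$ is an automorphism of $P_q$. A stable set contains at most one vertex of the clique $g(K)$, so the ESC for $g(K\cup\{v\})$ implies
\begin{align*}
\sum_{u\in K}X_{g(u)g(v)}\le X_{g(v)g(v)} .
\end{align*}
As $g$ varies, $g(v)$ takes each value $\frac{q-1}{2}$ times. For fixed $u\in K$, the pair $(g(u),g(v))$ runs through every ordered non-edge exactly once, because the quotient of two non-squares is a square. As $X$ vanishes on the edges, summing over $g$ and using~\eqref{eq:sum} gives $\ell(t^2-t)\le\frac{q-1}{2}\,t$. This is the first inequality. The second follows from $2\ell>s+1$ and $1+\frac{q-1}{s+1}=s$.
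\end{proof}

For example, $\ell(29)=4$, and the nonzero squares modulo $29$ are $\pm1$, $\pm4$, $\pm5$, $\pm6$, $\pm7$, $\pm9$ and $\pm13$. Thus $\{\pm2,\pm3\}$ is a clique that contains no neighbor of $0$, and $z_5(P_{29})\le4.5<\sqrt{29}=z_4(P_{29})$.

\section{The vertex-transitive exact subgraph hierarchy}\label{sec:vt}

Fix a vertex $v$ of $G$ and let $L=V\setminus(\{v\}\cup N(v))$. For vertex-transitive $G$, Gaar and Pucher define $z'_k(G)=1+z_k(G[L])$, which extends an approach of Magsino, Mixon and Parshall~\cite{MMP}. Here $z_k(G[L])=0$ if $L$ is empty. To compare the two hierarchies, we use the same embedding of solutions as~\cite{GP}. We observe that it is affine, which replaces the vertex-by-vertex extension in~\cite[Lemma~18 and Theorem~19]{GP}.

\begin{thm}\label{thm:vt}
For every graph $G$, every vertex $v$ and every integer $k\ge0$, we have $1+z_k(G[L])\le z_k(G)$. In particular, $z'_k(G)\le z_k(G)$ if $G$ is vertex-transitive.
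\end{thm}

\begin{proof}
For a symmetric matrix $X$ indexed by $L$, with diagonal $x$, put
\begin{align*}
\Phi(X)=\begin{pmatrix}1&x^T&0\\ x&X&0\\ 0&0&0\end{pmatrix},
\end{align*}
where the blocks are indexed by $\{v\}$, $L$ and $N(v)$. The map $\Phi$ is affine, it sends $M_T$ to $M_{T\cup\{v\}}$, and $\Phi(X)_U$ depends only on $X_{U\cap L}$.

Let $X$ be optimal for $z_k(G[L])$ and let $Y=\Phi(X)$. Every edge lies in $L$ or meets $N(v)$, so $Y$ vanishes on the edges. We have $Y\succeq0$, and $\widehat Y$ arises from $Y$ by repeating row and column $v$, so $\widehat Y\succeq0$. If $|U|\le k$, then $X_{U\cap L}$ is a convex combination $\sum_T\lambda_TM_T$ over stable sets $T\subseteq U\cap L$. Therefore
\begin{align*}
Y_U=\sum_T\lambda_TM_{(T\cup\{v\})\cap U}\in\STAB^2(G[U]).
\end{align*}
Thus $Y$ is feasible for $z_k(G)$, and $\tr(Y)=1+\tr(X)$.
\end{proof}

\section{Conclusions and open questions}\label{sec:conclusion}

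The stagnation of the ESH for Paley graphs follows from the identity $C^2=qI$ alone. The proof of Theorem~\ref{thm:main} therefore applies unchanged to any graph of order $q\ge5$ whose bordered sign matrix $C$ satisfies this identity. These are the conference graphs, which need not be vertex-transitive.

Gaar and Pucher asked whether $\alpha(P_q)\ge\ell$ forces an improvement at level $\ell+1$. This is of interest only for non-square $q$, as otherwise $\alpha(P_q)=\vartheta(P_q)$. For $q\ge25$, Theorem~\ref{thm:next} and Proposition~\ref{prop:converse} reduce it to a question without any SDP: if $P_q$ contains $K_\ell$, must it contain an induced $K_\ell+K_1$? We leave this open, as well as their question whether $\alpha(P_q)<\ell$ rules out an improvement at level $\ell+2$.

\end{document}
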